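# Vertex nomination between dissimilar graphs: the overlap threshold and the value of seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two graphs with some vertices in common and a vertex $x$ of the first, vertex nomination asks for a short list of vertices of the second that contains the counterpart of $x$. Existing guarantees rely on seeds, on correlated edges, or on the two graphs following the same model. We show that none of these is needed. Our graphs have order $n$ vertices and degrees of order $\Delta$. They are generated by two unrelated, unknown, $\beta$-smooth kernels on a $d$-dimensional latent space, and they share order $k$ unidentified vertices. Up to factors $n^{\varepsilon}$, the critical overlap is
$$\max\Big\{n^{2/(\beta+1)},\ \ n\Delta^{-d(\beta-1)/(4\beta)},\ \ n^2\Delta^{-(\beta-1)-d/2}\Big\}.$$
Above it, a seedless polynomial-time scheme finds the counterpart in a list of length $1+n\Delta^{-d/2}$, which would be optimal even if the model were known. Below it, no seedless scheme beats a random list in the worst case, and the optimal length with $K$ seeds is $1+n\Delta^{-d/2}+n(K+1)^{-\beta}$. The upper bounds hold on every closed manifold, and the matching lower bounds hold on the torus.

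## 1 Introduction

One population is often recorded in several networks, and combining them requires knowing which vertices represent the same individual. Vertex nomination is the single-query form of this task. We are shown a vertex $x$ of a graph $G_1$ and must rank the vertices of $G_2$ so that the counterpart $\sigma(x)$ comes early. No scheme is consistent for all models (Lyzinski et al., 2019), so the basic question is which features of a pair of networks make nomination possible.

Consider the high school data analyzed by Zheng, Lyzinski, Priebe and Tang (2020). One graph records Facebook ties and the other records answers to a survey. Edges arise by different mechanisms in the two graphs, many students appear in only one of them, and there may be no *seeds*, that is, no pairs known to correspond. Zheng et al. embed the graphs spectrally, align the embeddings, and rank candidates with a quadratic program. They align by Procrustes analysis when seeds exist and by point set registration (Myronenko and Song, 2010) otherwise. Their theorem concerns two graphs with the same vertices and the same edge probabilities. It shows that a good rotation exists, but not that it can be found without seeds. Yet in their experiments on two different Bing graphs, the seedless method does as well as the seeded one. This suggests asking when unidentified shared vertices can do the work of seeds.

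Earlier theory does not answer this question. The methods of Patsolic et al. (2017), Agterberg et al. (2020) and Qi et al. (2025) use seeds. Seedless matching of Erdős–Rényi graphs and Wigner matrices relies on edge correlation (Ding and Li, 2022; Mao et al., 2023; Huang et al., 2024). Zhang (2018a,b) aligns graphs from a common model without seeds, with the aim of matching their edge probabilities rather than identifying individuals. Geometric matching results (Wang et al., 2022; Gong and Li, 2024; Niu et al., 2026; Huang et al., 2026) do identify individuals, but there all vertices are shared and the two geometries agree up to noise and a rotation.

We let the graphs have unrelated smooth kernels, and we let the shared vertices be a vanishing fraction of each graph. The two embeddings then differ by an unknown nonlinear map, which their distributions do not determine. Nomination is nevertheless possible, because a chance excess of shared individuals in a small latent region shows up in both graphs. We locate $\sigma(x)$ by correlating these sampling fluctuations. We determine how much overlap this requires and prove that no method needs less. We also show that seeds do not move the threshold: above it they are unnecessary, and below it one cannot improve on interpolating between them.

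Several ingredients are borrowed. Correlating local patterns of random points is the principle of particle image velocimetry (Keane and Adrian, 1992). Our embedding is a variant of the out-of-sample embedding of Levin et al. (2018). The first term of the threshold is an analogue of the connect-the-dots exponents of Arias-Castro et al. (2005). The lower bound uses a form of local nondeterminism (Berman, 1973), cyclical monotonicity (Rockafellar, 1966), and a cycle expansion of a second moment, as in Wu et al. (2023).

## 2 Methodology

For $g=1,2$, let $G_g$ have vertex set $V_g$ and adjacency matrix $\mathbf A_g$. The map $\sigma$ sends each shared vertex of $G_1$ to its counterpart and is known on $K\ge0$ seeds. A nomination scheme orders the non-seed vertices of $G_2$, and $\mathrm{rk}(\sigma(x))$ is the position of $\sigma(x)$ in this order.

Our schemes are given the size scale $n$, the sparsity factor $\gamma$, the latent dimension $d$ and the smoothness $\beta>1$. We write $\Delta=n\gamma$. The schemes use two large constants $p,\Lambda$ and a small constant $\eta$. They are not told the size of the overlap.

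### 2.1 Adjacency spectral embedding and local coordinates

In each graph, declare every non-seed vertex other than $x$ an *anchor*, independently with probability $q=n^{-\eta}$. Let $N_g$ be the number of anchors in $G_g$. Compute the $p$ orthonormal eigenvectors of the anchor adjacency matrix whose eigenvalues are largest in modulus. Let $U_j\in\mathbb R^p$ be the row of the eigenvector matrix indexed by anchor $j$, replaced by $0$ if its norm exceeds $N_g^{-1/2}\log n$. Embed each non-anchor $u$ as
$$\hat X^g_u=\frac1{\gamma\sqrt{N_g}}\sum_{j\text{ anchor}}\mathbf A_g(u,j)\,U_j .$$
Anchors of $G_2$ go to the end of every list.

Let $r_0=1/\log n$. Among the embedded points within $r_0$ of $\hat X_u^g$, choose $d$ whose differences from $\hat X^g_u$ span the largest volume. Let the rows of $B_u\in\mathbb R^{d\times p}$ be an orthonormal basis of their span, and let $z_u=\hat X_u^g$. Round the entries of $B_u$ and $z_u$ to multiples of $1/n$. The map $w\mapsto B_u(w-z_u)$ provides local coordinates near $u$.

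### 2.2 Local alignment with seeds

For $K\ge1$, let $r_1=n^{\eta}\max\{\Delta^{-1/(2\beta)},K^{-1/d}\}$. Choose a polynomial map $P:\mathbb R^d\to\mathbb R^p$ of degree less than $\beta$ that minimizes
$$\max_w\big\|\hat X^2_{\sigma(w)}-P\big(B_x(\hat X^1_w-z_x)\big)\big\|_\infty,$$
where $w$ ranges over the seeds with $|\hat X^1_w-z_x|\le r_1$. The *seeded list* orders candidates $v$ by increasing $|\hat X^2_v-P(0)|$. If there are no such seeds, the list is arbitrary.

### 2.3 Local point set registration without seeds

Define a cell width $\delta$ and a window radius $r$ by
$$\delta_0=\max\big\{\Delta^{-1/2},\,n^{-2\beta/(d(\beta+1))}\big\},\qquad \delta=n^{2\eta}\delta_0,\qquad r=\delta_0^{1/\beta}.$$
Fix a smooth function $\psi$, supported in $(0,1)^d$, that satisfies $\int\psi^2=1$ and is orthogonal to all polynomials of degree less than $\beta$. Let $\mathcal P$ consist of the polynomial maps $P:\mathbb R^d\to\mathbb R^d$ of degree less than $\beta$ that have coefficients in $n^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$ and satisfy $P(0)=0$ and $|\det\nabla P(0)|\ge1/\Lambda$.

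For a candidate $v$, a map $P\in\mathcal P$, and $t\in\mathbb Z^d$ with $|t|\le r/\delta$, put
$$
\begin{aligned}
\varphi^1_t(w)&=\psi\big(\delta^{-1}P(B_x(w-z_x))-t\big)\,\mathbf 1\{|w-z_x|\le r_0\},\\
\varphi^2_t(w)&=\psi\big(\delta^{-1}B_v(w-z_v)-t\big)\,\mathbf 1\{|w-z_v|\le r_0\}.
\end{aligned}\tag{1}
$$
Summing over the embedded non-seed vertices of each graph, define
$$a_t=\sum_u\varphi_t^1(\hat X^1_u),\qquad b_t=\sum_u\varphi_t^2(\hat X^2_u),\qquad S(v,P)=\sum_ta_tb_t .\tag{2}$$
The vanishing moments of $\psi$ suppress the smooth part of each point cloud, so $a_t$ and $b_t$ measure sampling fluctuations. The *seedless list* orders candidates by decreasing $\max_{P\in\mathcal P}S(v,P)$.

### 2.4 Computational complexity

The embedding takes $O(n^3)$ arithmetic operations and the local coordinates take $O(n^{d+1})$. The seeded list requires a linear program with a bounded number of variables. Each score in (2) is computed by sorting points into cells, so the seedless list takes $O(|\mathcal P|n^2\log n)$ operations. Here $|\mathcal P|$ is polynomial in $n$, with an exponent depending only on $d$ and $\beta$.

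## 3 Theoretical Results

Let $\mathcal X$ be a compact connected smooth Riemannian manifold of dimension $d$, without boundary and of unit volume. We write $\|\cdot\|_\beta$ for the Hölder norm in a fixed atlas. If $j$ is the largest integer less than $\beta$, this norm controls the derivatives of order at most $j$ and the $(\beta-j)$-Hölder seminorm of those of order $j$.

**Definition 1** (Regular kernel). A symmetric function $W:\mathcal X^2\to[0,1]$ is *$(\beta,L)$-regular* if, for all $y,y',z$,
$$\|W(\cdot,z)\|_\beta\le L,\qquad \|W(y,\cdot)-W(y',\cdot)\|_{L^2}\ge \mathrm{dist}(y,y')/L .$$

The second condition says that different positions have different connection profiles. We assume nothing about rank, definiteness or eigenvalue gaps.

**Definition 2** (Partially overlapping latent position graphs). Let $W_1,W_2$ be $(\beta,L)$-regular. Let $f_0,f_1,f_2$ satisfy $f_i\ge1/L$ and $\|f_i\|_{\beta-1}\le L$. A *$(\beta,L)$-model* generates $(G_1,G_2)$ as follows.

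1. Three independent Poisson processes on $\mathcal X$, with intensities $kf_0$, $nf_1$ and $nf_2$, give the latent positions of the individuals in both graphs, in $G_1$ only, and in $G_2$ only.
2. The vertex $x$ and the $K$ seeds are further shared individuals. Their positions are independent, with density proportional to $f_0$.
3. Given the positions $X_u$, different pairs of individuals are independent, and $\mathbf A_g(u,v)\sim\mathrm{Bernoulli}(\gamma W_g(X_u,X_v))$. For two shared individuals, the joint law of their two edges may be any function of their positions with these marginals.
4. Each graph is labelled uniformly at random. We observe the graphs, $x$, and the seed pairs.

Item 3 includes conditionally independent graphs, as well as the $\rho$-correlated edges of Zheng et al. (2020). Define
$$k_*=\min\Big\{n,\ \max\big(n^{2/(\beta+1)},\ n\Delta^{-d(\beta-1)/(4\beta)},\ n^2\Delta^{-(\beta-1)-d/2}\big)\Big\},$$
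$$\ell_*=n\Delta^{-d/2},\qquad \ell_K=\ell_*+n(K+1)^{-\beta}.$$
Throughout, $\mathcal X$, $\beta>1$, $L$ and $\varepsilon\in(0,1)$ are fixed and $n\to\infty$. The other parameters may vary in the ranges $n^\varepsilon\le\Delta\le n$ and $0\le k,K\le n$.

**Theorem 1.** *There are constants $p,\Lambda,\eta$ such that the following hold with probability $1-o(1)$, uniformly over all $(\beta,L)$-models.*

*(a) If $k\ge n^{\varepsilon}k_*$, the seedless list satisfies $\mathrm{rk}(\sigma(x))\le1+n^\varepsilon\ell_*$.*

*(b) For every $k$, the seeded list satisfies $\mathrm{rk}(\sigma(x))\le1+n^\varepsilon\ell_K$.*

Part (a) is the main positive result, while part (b) is ordinary nonparametric interpolation. If $\Delta\ge n^{(2+4\varepsilon)/d}$, part (a) says that $\sigma(x)$ is ranked first.

The three terms of $k_*$ arise as follows. Positions are resolved to accuracy about $\Delta^{-1/2}$, so we need $\delta\gtrsim\Delta^{-1/2}$. The map between the embeddings is polynomial to accuracy $\delta$ on a window of radius $r\approx\delta^{1/\beta}$. This window has $M\approx(r/\delta)^d$ cells, each containing about $m=n\delta^d$ points. The correct alignment gains a score of about $kr^d$, the number of shared vertices in the window. The gain must exceed three quantities:

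- the number $1$, so that the window contains shared vertices at all;
- the noise $m\sqrt M$ from chance coincidences;
- the bias $Mm^2\delta^{2(\beta-1)}$ from the roughness of the two densities.

Optimizing over $\delta$ gives $k_*$. One might hope to do better by pooling evidence across windows or by growing a matching outward from the seeds. The next theorem rules this out, regardless of running time.

**Theorem 2.** *Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, and let $L$ exceed a constant depending on $d$ and $\beta$. In each case below there is a prior on $(\beta,L)$-models with conditionally independent graphs under which every nomination scheme obeys the stated bound.*

*(a) For all $k$ and $K$, $\ \mathbb P(\mathrm{rk}(\sigma(x))\le n^{-\varepsilon}\ell_*)=o(1)$. Here the prior is a single model.*

*(b) If $k\le n^{-\varepsilon}k_*$, then $\mathbb P(\mathrm{rk}(\sigma(x))\le n^{-\varepsilon}\ell_K)=o(1)$.*

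*(c) If $k\le n^{-\varepsilon}k_*$ and $K=0$, then $|V_2|/n\to1$ in probability, and $\mathbb P(\mathrm{rk}(\sigma(x))\le tn)\le t+o(1)$ for every $t\in[0,1]$.*

Thus, up to factors $n^\varepsilon$, the minimax list length is $1+\ell_*$ above the threshold and $1+\ell_K$ below it. Without seeds the transition is all-or-nothing: performance jumps from that of a random list to that of a scheme that knows the model. Every kernel used in Theorem 2 defines a random dot product graph of rank $2d+1$, so the lower bounds also apply to this narrower class.

The theorems are proved in Appendices A and B.

## 4 Examples

**Dense graphs on a surface.** For $d=2$ and $\Delta=n$ we have $k_*=n^{(\beta+1)/(2\beta)}$ and $\ell_*=1$. For instance, let $G_1$ be a random dot product graph on the sphere with kernel $(1+y^\top z)/2$. Let $G_2$ use any other infinitely smooth regular kernel, and take uniform intensities. Then $n^{1/2+\varepsilon}$ unidentified shared vertices suffice for a list of length $1+n^\varepsilon$.

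**Dense graphs in higher dimension.** For $d\ge4$ and $\Delta=n$ we have $k_*=n^{2/(\beta+1)}$, and above this threshold $\sigma(x)$ is ranked first. For infinitely smooth models, an overlap equal to any positive power of $n$ suffices.

**Sparse graphs.** Let $d=3$, $\beta=2$ and $\Delta=n^b$. Each term of $k_*$ is decisive on some interval.

| Range of $b$ | $\log_nk_*$ | Obstruction |
|---|---|---|
| $(0,\,2/5]$ | $1$ | rough densities |
| $[2/5,\,8/17]$ | $2-5b/2$ | rough densities |
| $[8/17,\,8/9]$ | $1-3b/8$ | chance coincidences |
| $[8/9,\,1]$ | $2/3$ | too few shared vertices per window |

In general, reaching length $1+\ell_*$ below the threshold requires about $\min\{\Delta^{d/(2\beta)},n^{1/\beta}\}$ seeds. This is the number of seeds that a supercritical overlap replaces.

## 5 Conclusion

We have determined the minimax exponent of the list length for nomination between two smooth latent position graphs, as a function of their degree, overlap and number of seeds. Common individuals suffice for nomination even when the networks have no common model and no correlated edges. Consequently, withholding seeds and releasing a different kind of network need not protect identities.

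The bounds do not resolve factors $n^{o(1)}$. The lower bounds are proved on the torus with independent edges, and a promise of substantial edge correlation may lower the threshold. Finally, the search over $\mathcal P$ is polynomial but expensive, and we have not tested it on data. A practical algorithm that reaches $k_*$ would be valuable.

## Appendix A. Proof of Theorem 1

Positive constants $c,C$ do not depend on $n$, and $\eta$ is small in terms of $\varepsilon,d,\beta$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We give the main argument first and prove the lemmas afterwards.

Let $X_0$ be the position of $x$. We condition on $\sigma(x)$ not being an anchor, which has probability $1-q$. Let $\mathcal F_g$ be generated by the positions of the anchors of $G_g$ and the $G_g$-edges among them. Put
$$\Phi_g(y)=N_g^{-1/2}\sum_jW_g(y,X_j)U_j,\qquad \varsigma=(q\Delta)^{-1/2}.$$
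A non-anchor at $y$ is embedded at $\Phi_g(y)+e$, where the error $e$ is centered given $\mathcal F_g$. We work on the event of Lemma 1, on which $\Phi_g$ is bi-Lipschitz and $\|\Phi_g\|_\beta\le C$. In the analysis we replace every error larger than $\varsigma\log n$ by $0$. By Lemma 1, this changes nothing outside an event of negligible probability.

Call a rounded pair $(z,B)$ *good at $y$* for $G_g$ if $|z-\Phi_g(y)|\le2\varsigma\log n$, $\|B\|\le2$, and the least singular value of $B\nabla\Phi_g(y)$ is at least a small constant $c_1$. Goodness is $\mathcal F_g$-measurable, and there are $n^{O(1)}$ good pairs. By Lemma 2 we may assume that every $(z_u,B_u)$ is good at $X_u$.

**Part (a).** Let $M\asymp(r/\delta)^d$ be the number of cells, and put $m=n\delta^d$ and $\mu=kr^d$. The choice of $\delta$ and $r$ gives
$$\varsigma\log n+r^\beta\le n^{-\eta}\delta,\qquad \delta=o(r),\qquad r=o(r_0).\tag{A.1}$$
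Since $n^\varepsilon k_*\le k\le n$, the number $k_*$ equals the maximum in its definition. Each of
$$\delta_0^{-d/\beta},\qquad n\delta_0^{d(\beta-1)/(2\beta)},\qquad n^2\delta_0^{d+2\beta-2}$$
is at most $k_*$. Hence, for small $\eta$,
$$\max\big\{1,\ m\sqrt M,\ Mm^2\delta^{2\beta-2}\big\}\le n^{-\varepsilon/2}\mu,\qquad m\delta^{2\beta-2}\le1.\tag{A.2}$$

Take any pairs $(z_g,B_g)$ that are good at points $y_g$, and any $P\in\mathcal P$. Use them to define $\varphi_t^g$ and $S$ as in (1) and (2). Set
$$F_1=P\big(B_1(\Phi_1-z_1)\big),\qquad F_2=B_2(\Phi_2-z_2).$$
Let $O_g$ be the ball of radius $Cr_0$ about $y_g$, with $C$ so large that $|\Phi_g-z_g|\ge2r_0$ outside it. On $O_g$, the derivative of $F_g$ is within $o(1)$ of a matrix with bounded inverse. Thus $F_g$ is a diffeomorphism on $O_g$, and it and its inverse have bounded Hölder norms of order $\beta$. Also $|F_g(y_g)|\le C\varsigma\log n$.

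It follows that $\varphi_t^g(\Phi_g(y)+e)$ vanishes unless $y$ lies in
$$R_t^g=\{y\in O_g:|F_g(y)-\delta t|\le C\delta\}.\tag{A.3}$$
This set has diameter $O(\delta)$ and lies within $Cr$ of $y_g$. In particular, the indicator in (1) can be omitted when $y\in O_g$.

By Lemma 4, with probability $1-o(1)$ and simultaneously for all these choices,
$$S=(1-q)^2k\,\Gamma+o(\mu),\qquad \Gamma=\int\mathbb E\Big[\sum_t\varphi_t^1(\Phi_1(y)+e_1)\,\varphi_t^2(\Phi_2(y)+e_2)\Big]f_0(y)\,dy.\tag{A.4}$$
Here $e_1,e_2$ are the errors of a shared individual at $y$, given the anchors. At most one term of the sum is nonzero. We apply (A.4) with $y_1=X_0$ and $y_2=X_v$.

Suppose first that $v=\sigma(x)$. The local diffeomorphism $H=F_2\circ[B_1(\Phi_1-z_1)]^{-1}$ satisfies $|H(0)|\le C\varsigma\log n$. Let $P$ be the rounded Taylor polynomial of $H-H(0)$ at $0$. It belongs to $\mathcal P$ if $\Lambda$ is large. By (A.1), $|F_1-F_2|\le Cn^{-\eta}\delta$ within distance $Cr$ of $X_0$. Since $\psi$ is Lipschitz,
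$$\Gamma=\int_{O_2}\sum_t\psi^2\big(F_2(y)/\delta-t\big)f_0(y)\,dy+O(n^{-\eta}r^d)\ge cr^d .$$
So $\sigma(x)$ has score at least $c\mu$.

Now suppose that $\mathrm{dist}(X_v,X_0)\ge\delta\log n$, and let $P\in\mathcal P$ be arbitrary. By (A.3), $\Gamma=0$ unless this distance is at most $Cr$. In that case the integrand of $\Gamma$ is bounded and is supported on
$$\{y\in\mathcal B:|F_1(y)-F_2(y)|\le C\delta\},$$
where $\mathcal B\subset O_1\cap O_2$ is a ball of radius $Cr$ about $X_0$. In normal coordinates on $\mathcal B$, we have $F_1-F_2=R+O(r^\beta)$ for a polynomial map $R$ of degree less than $\beta$. Moreover,
$$|R(X_0)|\ge|F_2(X_0)-F_2(X_v)|-C\delta\ge c\delta\log n .$$
The Remez inequality of Brudnyi and Ganzburg (1973) states that a nonzero polynomial $R$ of degree at most $j$ satisfies
$$\mathrm{vol}\{y\in\mathcal B:|R(y)|\le a\sup_{\mathcal B}|R|\}\le C_da^{1/j}\,\mathrm{vol}(\mathcal B).$$
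Applying it to the largest coordinate of $R$ gives $|\Gamma|\le Cr^d(\log n)^{-1/\beta}$. All such candidates therefore have score $o(\mu)$, uniformly.

Only vertices within $\delta\log n$ of $X_0$ can precede $\sigma(x)$. Their expected number is at most
$$Cn(\delta\log n)^d\le n^{3d\eta}\max\{\ell_*,\,n^{-(\beta-1)/(\beta+1)}\}.$$
If the first term attains the maximum, Markov's inequality bounds their number by $n^\varepsilon\ell_*$ with probability $1-o(1)$. Otherwise there are none with probability $1-o(1)$. This proves (a).

**Part (b).** If $K+1\le n^{\varepsilon/(2\beta)}$, the claimed bound exceeds $|V_2|$ with high probability. Otherwise $r_1\le n^{-c}$, $\varsigma\log n\le r_1^\beta$ and $Kr_1^d\ge n^{d\eta}$. With high probability, the local coordinates of the selected seeds are therefore $o(r_1)$-dense in a ball of radius $cr_1$ about $0$.

Let $P_*$ be the Taylor polynomial at $0$ of $\Phi_2\circ[B_x(\Phi_1-z_x)]^{-1}$. Its residuals at these seeds are $O(r_1^\beta)$, so the same holds for the minimizer $P$. Thus $|P-P_*|\le Cr_1^\beta$ on an $o(r_1)$-dense subset of the ball. On this ball, the gradient of a polynomial of bounded degree is at most $C/r_1$ times its supremum, so the bound extends to the whole ball. Hence $|P(0)-\Phi_2(X_0)|\le Cr_1^\beta$.

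Only vertices within $Cr_1^\beta$ of $X_0$ can now precede $\sigma(x)$. Their expected number is at most $Cn^{\beta d\eta}\ell_K$, and Markov's inequality proves (b). ∎

**Lemma 1.** *If $p$ is large enough, then on an $\mathcal F_g$-measurable event of probability $1-o(1)$,*
$$\|\Phi_g\|_\beta\le C,\qquad|\Phi_g(y)-\Phi_g(y')|\ge c\,\mathrm{dist}(y,y').$$
*On this event, the untruncated error at $y$ exceeds $\varsigma\log n$ with negligible probability. For every multi-index $a$, its moment $\mathfrak m_a(y)=\mathbb E[e^a\mid\mathcal F_g]$ satisfies $\|\mathfrak m_a\|_\beta\le C_a\varsigma^{|a|}$.*

*Proof.* We drop the index $g$. With high probability $N\asymp qn$. Given $N$, the anchor positions are independent, with a density bounded above and below. The first bound follows from $\sum_j|U_j|\le\sqrt{pN}$.

For $y\ne y'$, let $w=(W(y,\cdot)-W(y',\cdot))/\mathrm{dist}(y,y')$. Then $|w|\le C$ and $\|w\|_{L^2}\ge1/L$. Write $w$ as the average of a directional derivative along a geodesic. Since $\beta>1$, it depends uniformly continuously, in supremum norm, on the starting point, direction and length of the geodesic. The family of all such $w$ therefore has finite covering numbers, uniformly in $W$. By Hoeffding's inequality, with high probability $N^{-1}\sum_jw(X_j)^2\ge c$ for all $w$, and every ball of a given fixed radius contains a positive proportion of the anchors.

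Let $h(z)=N^{-1}\sum_jW(z,X_j)w(X_j)$. Then $\|h\|_\beta\le C$, and
$$\frac{h(y)-h(y')}{\mathrm{dist}(y,y')}=\frac1N\sum_jw(X_j)^2\ge c.$$
The interpolation inequality $\|\nabla h\|_\infty\le C\|h\|_\infty^{1-1/\beta}\|h\|_\beta^{1/\beta}$ gives $\|h\|_\infty\ge c$. Hence $|h|\ge c$ on some ball of fixed radius. Put $\mathbf P=(\gamma W(X_i,X_j))_{ij}$ and $\mathbf w=(w(X_j))_j$. Since $(\mathbf P\mathbf w)_i=\gamma Nh(X_i)$, we obtain $|\mathbf P\mathbf w|\ge c\gamma N^{3/2}$.

By the matrix Bernstein inequality, the anchor adjacency matrix satisfies $\|\mathbf A-\mathbf P\|=o(\gamma N)$ with high probability. As $\|\mathbf P\|_F\le\gamma N$, the $(p+1)$th singular value of $\mathbf A$ is at most $(p^{-1/2}+o(1))\gamma N$. If $\mathbf U$ is the eigenvector matrix before any rows are zeroed, then
$$c\gamma N^{3/2}\le|\mathbf A\mathbf w|\le2\gamma N|\mathbf U^\top\mathbf w|+C\big(p^{-1/2}+o(1)\big)\gamma N^{3/2},$$
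with $c,C$ independent of $p$. So $|\mathbf U^\top\mathbf w|\ge c\sqrt N$ for large $p$. At most $pN/\log^2n$ rows are zeroed, which changes $\mathbf U^\top\mathbf w$ by $o(\sqrt N)$. This proves the second bound.

The error is a sum of independent centered vectors of size $O(\varsigma^2\log n)$, with total variance $O(\varsigma^2)$. Bernstein's inequality gives the tail bound. For $|a|\ge2$, the cumulant of $e$ with index $a$ is
$$\sum_j\big(U_j/(\gamma\sqrt N)\big)^a\,\kappa_{|a|}\big(\gamma W(y,X_j)\big),$$
where the Bernoulli cumulant $\kappa_{|a|}$ is a polynomial vanishing at $0$. Its Hölder norm in $y$ is at most $C\varsigma^2(\varsigma^2\log n)^{|a|-2}\le C\varsigma^{|a|}$. Moments are sums of products of cumulants, which proves the last claim. ∎

**Lemma 2.** *With probability $1-o(1)$, every pair $(z_u,B_u)$ is good at $X_u$.*

*Proof.* Let $\mathcal T$ be the range of $\nabla\Phi_g(X_u)$. By Lemma 1, every difference considered in Section 2.1 lies within $o(r_0)$ of $\mathcal T$. With high probability the positions of the embedded vertices are $o(r_0)$-dense, so some $d$ of these differences span volume at least $cr_0^d$. The chosen differences have length at most $r_0$, so their matrix has least singular value at least $cr_0$. Their span therefore makes an angle $o(1)$ with $\mathcal T$. The least singular value of $\nabla\Phi_g$ is at least $c$, and rounding contributes only $O(1/n)$. ∎

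**Lemma 3.** *For good pairs, $P\in\mathcal P$, and any $f$ with $\|f\|_{\beta-1}\le C$,*
$$\Big|\int\mathbb E\,\varphi_t^g(\Phi_g(y)+e)\,f(y)\,dy\Big|\le C\delta^{d+\beta-1}.$$

*Proof.* Restrict the integral to $O_g$ and omit the indicator in (1). Expand in $e$ to a fixed order $j$. The remainder is $O((\varsigma\log n/\delta)^j)$, which is at most $\delta^{d+\beta-1}$ for large $j$ by (A.1). Truncation alters the moments of $e$ negligibly. By the chain rule, what remains is a bounded number of terms
$$\delta^{-|b|}\int_{O_g}(\partial^b\psi)\big(F_g(y)/\delta-t\big)\,R_{ab}(\Phi_g(y))\,\mathfrak m_a(y)f(y)\,dy,\qquad|b|\le|a|<j,$$
where the polynomials $R_{ab}$ have bounded coefficients.

Substituting $w=F_g(y)$ turns each integral into $\int(\partial^b\psi)(w/\delta-t)H(w)\,dw$, with $\|H\|_{\beta-1}\le C\varsigma^{|a|}$ on the cell. The function $\partial^b\psi$ annihilates the Taylor polynomial of $H$. Each term is therefore at most $C(\varsigma/\delta)^{|a|}\delta^{d+\beta-1}$. ∎

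**Lemma 4.** *With probability $1-o(1)$, (A.4) holds uniformly over all good pairs and all $P\in\mathcal P$.*

*Proof.* There are $n^{O(1)}$ choices, so it suffices to prove each estimate for one choice with negligible failure probability.

Call a Poisson individual *free* if it is an anchor in neither graph. Write $a_t=a_t'+a_t''$ and $b_t=b_t'+b_t''$, where a single prime denotes the sum over free individuals. Let $\mathcal F$ contain all information about $x$, the individuals that are not free, and the edges among them. Then $a''$ and $b''$ are $\mathcal F$-measurable. Given $\mathcal F$, the free individuals and their embeddings form an independently marked Poisson process.

*The main term.* Condition on $\mathcal F$. By Lemma 3 and (A.2),
$$|\mathbb Ea_t'|,\ |\mathbb Eb_t'|\le Cm\delta^{\beta-1}\le C\sqrt m .$$
The covariance formula for Poisson sums gives
$$\mathbb E\sum_ta_t'b_t'=(1-q)^2k\Gamma+O(Mm^2\delta^{2\beta-2})=(1-q)^2k\Gamma+o(\mu).$$

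Let $m_0=k\delta^d\le m$. For every fixed $j\ge2$,
$$\mathbb E|a_t'b_t'|^j\le C_j(m^j+m^2+m_0).$$
For $m\ge1$, this follows from the Cauchy–Schwarz inequality and the $O(m^j)$ bound on the $2j$th moment of each factor. For $m<1$, use $|a_t'b_t'|\le C(Z_0+Z_1)(Z_0+Z_2)$. Here $Z_0,Z_1,Z_2$ count the individuals contributing to both factors, only the first, and only the second. They are independent Poisson variables with means $O(m_0),O(m),O(m)$.

Each set $R_t^1\cup R_t^2$ meets only $O(1)$ of the others, because $F_1$ and $F_2$ are bi-Lipschitz. The cells thus split into $O(1)$ classes within which the products $a'_tb'_t$ are independent. Rosenthal's inequality bounds the $j$th moment of a sum of independent centered variables $\xi_t$ by $C_j[(\sum\mathbb E\xi_t^2)^{j/2}+\sum\mathbb E|\xi_t|^j]$. Since $Mm_0\asymp\mu$, it gives
$$\Big\|\sum_t\big(a_t'b_t'-\mathbb Ea_t'b_t'\big)\Big\|_{L^j}\le C_j\big(1+Mm^2+Mm_0\big)^{1/2}\le C_jn^{-\varepsilon/4}\mu.\tag{A.5}$$
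As $j$ is arbitrary, a deviation larger than $n^{-\varepsilon/8}\mu$ has negligible probability.

*The remaining terms.* The vertex $x$ contributes a vector of bounded norm to $a''$. The rest of $a''$ comes from shared individuals that are anchors only in $G_2$. Given $\mathcal F_1$, these form an independently marked Poisson process of intensity $q(1-q)kf_0$. By Lemma 3, the squared norm of their contribution has mean $O(qMm_0+Mm^2\delta^{2\beta-2})=o(\mu)$. The proof of (A.5) applies to this squared norm, with both factors equal. So $|a''|^2=o(\mu)$ except with negligible probability, and likewise $|b''|^2=o(\mu)$. Hence $\sum_t a_t''b_t''=o(\mu)$.

Given $\mathcal F$, the quantity $\sum_ta_t''b_t'$ is a Poisson sum. Its mean is at most $C|a''|\sqrt M\,m\delta^{\beta-1}=o(\mu)$ in absolute value. Its summands are $O(\sqrt\mu)$ and its variance is $O(m\mu)$. By (A.2) and Bernstein's inequality, it is $o(\mu)$ except with negligible probability. The sum $\sum_ta_t'b_t''$ is handled in the same way. ∎

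## Appendix B. Proof of Theorem 2

**Reduction to point clouds.** Define
$$\theta(y)=\frac12+\frac1{4d}\sum_{i=1}^d\cos2\pi y_i,$$
$$W_0(y,z)=\int\theta(y-w)\theta(z-w)\,dw=\frac14+\frac1{32d^2}\sum_{i=1}^d\cos2\pi(y_i-z_i).$$
We take $W_1=W_0$ and $W_2(y,z)=W_0(Ty,Tz)$ for a diffeomorphism $T$. These kernels are regular when $T$ and its inverse have bounded Hölder norms of order $\beta$.

Let $s=n^{-\eta}\Delta^{-1/2}$ for a small $\eta>0$, and let $\xi$ have a smooth density supported in the unit ball. *Record* a vertex with position $y$ at $y+s\xi$ if it belongs to $G_1$, and at $Ty+s\xi$ if it belongs to $G_2$, using independent copies of $\xi$. By Lemma 5, the graphs can be simulated from the two recorded clouds up to total variation $o(1)$, without knowing $T$. It therefore suffices to bound schemes that see the unlabelled clouds, together with the recorded points of $x$ and of the seed pairs. We may also record all points without noise, since a scheme can add the noise itself.

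**Part (a).** Take $T=\mathrm{id}$ and $f_0=f_1=f_2=1$. Given $X_0$, the recorded point of $\sigma(x)$ has density at most $Cs^{-d}$. It is mixed with the unshared points of $G_2$, which have intensity $n$. By Lemma 6, the success probability is at most $Cn^{-\varepsilon}\ell_*s^{-d}/n+o(1)=o(1)$.

**The prior for (b) and (c).** Choose $\beta'>\beta$ sufficiently close to $\beta$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]^d$, and supported in $(-2,2)^d$. Put
$$Ty=y+\tau+\nabla\Psi(y),\qquad \Psi(y)=c_0\sum_{j\ge3}\ \sum_{z\in2^{-j}\mathbb Z^d/\mathbb Z^d}2^{-j\beta'}\langle\zeta_{j,z},y-z\rangle\,\chi\big(2^j(y-z)\big).$$
Here $\tau$ is uniform on the torus, the $\zeta_{j,z}$ are uniform on $[-1,1]^d$, and all are independent. We call $\chi(2^j(\cdot-z))$ a *bump* of level $j$. Level $j$ contributes $O(c_02^{-j(\beta'-\beta)})$ to $\|\Psi\|_{\beta+1}$. So, for small $c_0$, we always have
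$$\|\Psi\|_{\beta+1}\le1,\qquad\|\nabla^2\Psi\|\le\tfrac12,\qquad\tfrac12\le\det\nabla T\le2 .$$
Define the intensities by
$$f_0=1,\qquad f_1=1+h_1,\qquad nf_2=(n+k+nh_2\circ T)\det\nabla T-k.\tag{B.1}$$
Before noise is added, the Poisson individuals then have intensity $n+k+nh_g$ in cloud $g$, whatever $T$ is.

The hypothesis $k\le n^{-\varepsilon}k_*$ implies that $k\le n^{1-\varepsilon}$ and that one of the following cases holds.

- **Case I:** $k\le n^{-\varepsilon}n^{2/(\beta+1)}$. Take $h_1=h_2=0$ and record points without noise.
- **Case II:** $k\le n^{1-\varepsilon}\Delta^{-d(\beta-1)/(4\beta)}$. Take $h_1=h_2=0$.
- **Case III:** $k\le n^{2-\varepsilon}\Delta^{-(\beta-1)-d/2}$. Draw $h_1,h_2$ as in Lemma 8.

In every case we obtain $(\beta,L)$-models. Given the model, the recorded unshared points of $G_2$ have intensity $(1+o(1))n$, uniformly on the torus.

Let $\mathcal Y$ be the pair of clouds without $x$, $\sigma(x)$ and the seeds. Given $N\ge1$ points of the torus, called *pins*, let $\mathcal G$ be generated by $\tau$ and the coefficients of all bumps whose support contains a pin. Then $\mathcal G$ determines $T$ at the pins. Let $Q$ be the law of two independent Poisson clouds of intensity $n+k$. In Cases I and II, Lemma 7 gives
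$$\mathrm{KL}\big(\mathrm{Law}(\mathcal Y\mid\mathcal G)\,\|\,Q\big)\le Nn^{-c}.\tag{B.2}$$
In Case III, Lemma 8 shows that $\mathcal Y$ is independent of $T$ up to total variation $o(1)$.

**Part (c).** Take $X_0$ as the only pin. Given $X_0$, the point $TX_0$ is uniform and $\mathcal G$-measurable. Replace it by a uniform point independent of everything else. By (B.2) and Pinsker's inequality, or by Lemma 8, this changes the law of $(X_0,\mathcal Y,TX_0)$ by $o(1)$. After the replacement, Lemma 6, applied conditionally on the model, bounds the success probability by $tn/((1+o(1))n)$. This proves (c).

**Part (b).** By (a), applied with $\varepsilon/2$, and by (c), we may assume that $K\ge1$ and $\ell_K\le2nK^{-\beta}$. Choose $J$ with $2^{Jd}\asymp K\log n$, and let $\mathcal L=X_0+2^{3-J}\mathbb Z^d/\mathbb Z^d$. Condition on $\mathcal L$ and on the seed positions. Then $X_0$ is uniform on $\mathcal L$ and independent of $(T,\mathcal Y)$.

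For $y\in\mathcal L$, let $\zeta(y)$ be the coefficient of the level-$J$ bump centered nearest to $y$. These bumps have disjoint supports. Call $y$ *unconstrained* if the support of its bump contains no seed. All but at most $K=o(|\mathcal L|)$ points of $\mathcal L$ are unconstrained.

Take $\mathcal L$ and the seed positions as pins. Let $\mathcal G^-$ be generated by the variables defining $\mathcal G$, except the $\zeta(y)$ with $y$ unconstrained. Then $\mathcal G^-$ determines $T$ at the seeds. For unconstrained $y$, the point $Ty$ equals $c_02^{-J\beta'}\zeta(y)$ plus a $\mathcal G^-$-measurable term.

The omitted coefficients are independent. In Cases I and II, superadditivity of mutual information and (B.2) therefore give
$$\sum_{y\text{ unconstrained}}I\big(\zeta(y);\mathcal Y\mid\mathcal G^-\big)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathcal Y\mid\mathcal G)\,\|\,Q\big)\le2|\mathcal L|n^{-c}.$$
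Replace $\zeta(X_0)$ by an independent copy in the formula for $TX_0$ only. By Pinsker's inequality, averaged over $X_0\in\mathcal L$, the joint law of $(X_0,\mathcal G^-,\mathcal Y,TX_0)$ changes by $o(1)$. In Case III the same conclusion follows from Lemma 8.

After the replacement, and given all the original variables, the recorded point of $\sigma(x)$ has density at most
$$C2^{J\beta'd}\le C(K\log n)^{\beta'}\le n^{\varepsilon/2}K^\beta .$$
Lemma 6 bounds the success probability by $Cn^{-\varepsilon/2}+o(1)$. This proves (b). ∎

**Lemma 5.** *Let $y_i$ be at most $Cn$ arbitrary positions. The graph with independent edges of probabilities $\gamma W_0(y_i,y_j)$ can be simulated from the points $y_i+s\xi_i$ up to total variation $o(1)$, uniformly in the positions.*

*Proof.* Generate the graph as follows. Activate each pair $ij$ with probability $\gamma$, and give it a uniform point $w_{ij}$ of the torus. For an active pair, $i$ and $j$ draw independent bits with means $\theta(y_i-w_{ij})$ and $\theta(y_j-w_{ij})$. Join them if both bits equal $1$.

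The active pairs and the $w_{ij}$ do not depend on the positions, so we condition on them. With high probability every vertex has at most $C\Delta$ bits. The bit vectors of different vertices are independent. Let $\pi_y$ be the law of the bit vector of a given vertex when its position is $y$. It suffices to simulate $\pi_y$ from $y+s\xi$ with error $O(n^{-2})$.

The first derivatives of $\log\pi_y$ are sums of $O(\Delta)$ independent, bounded, centered variables. The higher derivatives are $O(\Delta)$. By the chain rule, $\|\partial^a\pi_y\|_1\le C_a\Delta^{|a|/2}$.

Fix $j>2/\eta$. There is a finitely supported signed measure $\nu$ such that $\int\mathbb E R(t+\xi)\,\nu(dt)=R(0)$ for all polynomials $R$ of degree less than $j$. Indeed, $R\mapsto\mathbb ER(\cdot+\xi)$ is invertible on this space, and point evaluations span its dual. Put $\tilde\pi_y=\int\pi_{y+st}\,\nu(dt)$, which has total mass $1$. Taylor's theorem gives
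$$\|\mathbb E\tilde\pi_{y+s\xi}-\pi_y\|_1\le C(s\sqrt\Delta)^j=O(n^{-2}).$$

It remains to control the negative part of $\tilde\pi_y$. With $D=\nabla\log\pi_y$, we have $\log(\pi_{y+st}/\pi_y)=s\langle t,D\rangle+O(n^{-2\eta})$. So $\tilde\pi_y>0$ wherever $s|D|\le c$. Under each $\pi_{y+st}$, the vector $D$ is a sum of $O(\Delta)$ independent bounded terms and has mean $O(s\Delta)$. By Hoeffding's inequality, $s|D|>c$ has probability at most $C\exp(-cn^{2\eta})$. The negative part thus has negligible mass, and we may sample from the normalized positive part of $\tilde\pi_{y+s\xi}$. ∎

**Lemma 6.** *Suppose that, given some side information, $\Pi$ is a Poisson process of intensity $\lambda$ and $Y$ is an independent point with density $\nu\le H\lambda$. A list of at most $\ell$ points, computed from the side information and the set $\Pi\cup\{Y\}$, contains $Y$ with probability at most $H\ell$.*

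*Proof.* By the Mecke equation (Last and Penrose, 2017, Chapter 4), the probability is at most
$$H\int\mathbb P\big(y\in\mathrm{list}(\Pi\cup\{y\})\big)\lambda(y)\,dy=H\,\mathbb E\,|\Pi\cap\mathrm{list}(\Pi)|\le H\ell.\qquad∎$$

The next two lemmas use a common formula for the law of $\mathcal Y$. Finite signed measures on pairs of clouds form a commutative Banach algebra under the total variation norm, where the product of two laws is the law of their independent superposition. The unit $1$ is the point mass at the empty pair. Let $[u]_g$ be the point mass at the configuration with a single point $u$ in cloud $g$. Integrals of measures are understood setwise.

A Poisson process of intensity $\lambda$ in cloud $g$ has law $\exp\int([u]_g-1)\lambda(u)\,du$. Put
$$\mathsf a(y)=\mathbb E[y+s\xi]_1-1,\qquad \mathsf b(y)=\mathbb E[y+s\xi]_2-1,$$
omitting the noise in Case I. The shared individuals contribute the factor $\exp\big(k\int\{(1+\mathsf a)(1+\mathsf b\circ T)-1\}\big)$. Multiplying by the factors for the unshared individuals and using (B.1), we get
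$$\mathrm{Law}(\mathcal Y\mid T,h)=Q\cdot\exp\Big(n\!\int\! h_1\mathsf a+n\!\int\! h_2\mathsf b+k\!\int\!\mathsf a(y)\mathsf b(Ty)\,dy\Big).\tag{B.3}$$

**Lemma 7.** *In Cases I and II, (B.2) holds for all pins and all values of the variables generating $\mathcal G$.*

*Proof.* Condition on $\mathcal G$. Let $p_m(u,v)$ be the joint density of the recorded pairs $(u_i,v_i)_{i\le m}$ of $m$ shared individuals, averaged over $T$. In Case I this density exists by Lemma 9(i). For integrable $f$, let $\mathcal J_mf$ be the density with respect to $Q$ of
$$Q\cdot\int\prod_{i=1}^m([u_i]_1-1)([v_i]_2-1)\,f(u,v)\,du\,dv .$$
Expanding the exponential in (B.3), we see that the likelihood ratio of $\mathrm{Law}(\mathcal Y\mid\mathcal G)$ to $Q$ is
$$\mathcal R=1+\sum_{m\ge1}\mathcal R_m,\qquad \mathcal R_m=\frac{k^m}{m!}\mathcal J_m\bar p_m,\qquad\bar p_m(u,v)=\frac1{m!}\sum_{\pi\in S_m}p_m(u,v_\pi).$$
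We could replace $p_m$ by $\bar p_m$ because the algebra is commutative.

Clearly $\|\mathcal J_mf\|_{L^1(Q)}\le4^m\|f\|_{L^1}$. For an $L^2$ bound we use the Fock space identity (Last and Penrose, 2017, Chapter 18). For a square-integrable function $F$ of a Poisson process with intensity measure $\lambda$, it states that
$$\mathbb EF^2=\sum_{j\ge0}\frac1{j!}\int(\mathbb ED_{w_1}\cdots D_{w_j}F)^2\,d\lambda^j,$$
where $D_wF$ is the change in $F$ caused by adding the point $w$. By definition,
$$\mathbb E_Q[F\,\mathcal J_mf]=\int f(u,v)\,\mathbb E_Q[D_{u_1}\cdots D_{u_m}D_{v_1}\cdots D_{v_m}F]\,du\,dv .$$
Keep only the terms of the identity with $m$ points in each cloud, which have weight $(n+k)^{2m}/(m!)^2$. The Cauchy–Schwarz inequality then gives $\|\mathcal J_mf\|_{L^2(Q)}\le m!\,n^{-m}\|f\|_{L^2}$. By Riesz–Thorin interpolation, for $0<\alpha\le1$,
$$\mathbb E_Q|\mathcal R_m|^{1+\alpha}\le\big(4k^{1+\alpha}n^{-2\alpha}\big)^m(m!)^{\alpha-1}\int\bar p_m^{1+\alpha}.\tag{B.4}$$

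We will show that, for some fixed $\alpha$ and some $\kappa\le n^{-c}$,
$$\mathbb E_Q|\mathcal R_m|^{1+\alpha}\le\kappa^m\binom{N+m-1}m\quad\text{for all }m.\tag{B.5}$$
The triangle inequality then gives
$$\|\mathcal R\|_{L^{1+\alpha}(Q)}\le\sum_{m\ge0}\kappa^{m/2}\binom{N+m-1}m=(1-\sqrt\kappa)^{-N}.$$
By Jensen's inequality, the divergence in (B.2) is at most $\alpha^{-1}\log\mathbb E_Q\mathcal R^{1+\alpha}\le CN\sqrt\kappa$, as required.

Let $\rho_i$ denote the distance from $u_i$ to the set consisting of the pins and $u_1,\dots,u_{i-1}$.

*Case I.* Suppose the $u_i$ are distinct. By Lemma 9(ii), two maps from our family with the same $\tau$ cannot send $u$ to two different orderings of $v$. The $m!$ summands of $\bar p_m$ therefore have essentially disjoint supports, and $\int\bar p_m^{1+\alpha}=(m!)^{-\alpha}\int p_m^{1+\alpha}$.

Choose $\alpha<1/\beta'$. We have $\int p_m(u,v)\,dv=1$. Applying Lemma 9(i) and integrating over $u_m,\dots,u_1$ in turn gives
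$$\int p_m^{1+\alpha}\le\int\prod_{i=1}^mC\rho_i^{-\alpha\beta'd}\,du\le\prod_{i=1}^mC(N+i-1).$$
With (B.4), this yields (B.5) with $\kappa=Ck^{1+\alpha}n^{-2\alpha}$. As $\alpha\to1/\beta$, the exponent $2\alpha/(1+\alpha)$ tends to $2/(\beta+1)$. So $\kappa\le n^{-c}$ for suitable $\beta'$ and $\alpha$.

*Case II.* Take $\alpha=1$. Let $H_T(u,v)$ be the density of one recorded pair given $T$. It is at most $Cs^{-d}$ and vanishes unless $\mathrm{dist}(v,Tu)\le3s$. It also satisfies $\int H_T\,dv=1$ and $\int H_T\,du\le2$.

Let $T'$ be a conditionally independent copy of $T$. Decomposing permutations into cycles gives
$$\int\bar p_m^2=\mathbb E\,\frac1{m!}\sum_{\pi\in S_m}\ \prod_{\mathcal C\text{ cycle of }\pi}I_{|\mathcal C|},\qquad I_j=\int\prod_{i\in\mathbb Z/j}H_T(u_i,v_i)H_{T'}(u_{i+1},v_i)\,du\,dv.$$
By Lemma 9(ii), the integrand of $I_j$ vanishes unless some $u_i$ lies in
$$\mathcal Z=\{u:\mathrm{dist}(Tu,T'u)\le24s\}.$$
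At the cost of a factor $j$, assume that $u_1\in\mathcal Z$. Bound $H_{T'}(u_1,v_j)$ by $Cs^{-d}$, and integrate over $v_j,u_j,\dots,u_2,v_1$ in turn. This gives $I_j\le4^jZ$, where $Z=Cs^{-d}\mathrm{vol}(\mathcal Z)$. The sum of $Z^{\#\text{cycles}}$ over $S_m$ is $Z(Z+1)\cdots(Z+m-1)$. Therefore
$$\int\bar p_m^2\le\frac{4^m}{m!}\mathbb E(Z+m)^m\le C^m\Big(1+\frac{\mathbb EZ^m}{m!}\Big).$$
Conditioning on $T'$ and applying Lemma 9(i), we obtain
$$\mathbb EZ^m\le\int\prod_{i=1}^mC\min\{s^{-d},\rho_i^{-\beta'd}\}\,du\le\prod_{i=1}^mC(N+i-1)\,s^{-d(1-1/\beta')}.$$
So (B.5) holds with
$$\kappa=Ck^2n^{-2}s^{-d(1-1/\beta')}\le Cn^{-2\varepsilon+d\eta}\Delta^{(d/2)(1/\beta-1/\beta')}.$$
This is at most $n^{-\varepsilon}$ when $\eta$ and $\beta'-\beta$ are small. ∎

**Lemma 8.** *In Case III one can draw $h_1,h_2$ given $T$, with $\|h_g\|_{\beta-1}\le1/\log n$, so that the laws of $\mathcal Y$ given any two values of $T$ differ by $o(1)$ in total variation, uniformly.*

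*Proof.* We make the unshared vertices negatively correlated across the two clouds, so as to cancel the correlation created by the shared ones.

Let $(e_\omega)$ be the real trigonometric orthonormal basis. Let $\Omega$ index the frequencies of size at most $R=n^\eta/s$. Put $\mathbf M_{\omega\omega'}=\int e_\omega(y)e_{\omega'}(Ty)\,dy$. Since $\det\nabla T\ge1/2$, this matrix has operator norm at most $\sqrt2$. Let $\mathbf M_\Omega$ be its restriction to $\Omega\times\Omega$. Given $T$, draw
$$(z^1,z^2)\sim\mathcal N\left(0,\begin{pmatrix}2\mathbf I&-\mathbf M_\Omega\\-\mathbf M_\Omega^\top&2\mathbf I\end{pmatrix}\right),\qquad h_g=\frac{\sqrt k}n\sum_{\omega\in\Omega}z^g_\omega e_\omega .$$
A Gaussian union bound over a grid and Bernstein's inequality for trigonometric polynomials show that, with probability $1-o(1)$,
$$\|h_g\|_{\beta-1}\le C\frac{\sqrt k}nR^{\,d/2+\beta-1}\log n\le n^{-\varepsilon/4}.$$
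Our prior is this Gaussian law conditioned on the event $\mathcal E=\{\|h_1\|_{\beta-1},\|h_2\|_{\beta-1}\le1/\log n\}$.

First ignore the conditioning. Let $P_{T,h}$ denote the right side of (B.3), which is a signed measure for every $h$, and let $\bar P_T$ be its Gaussian average. Write $\mathsf a_\omega=\int\mathsf ae_\omega$ and $\mathsf b_\omega=\int\mathsf be_\omega$. Since $\xi$ has a smooth density, these have norm at most $C_j(1+s|\omega|)^{-j}$ for every $j$. Hence
$$\int\mathsf a(y)\mathsf b(Ty)\,dy=\sum_{\omega,\omega'}\mathbf M_{\omega\omega'}\mathsf a_\omega\mathsf b_{\omega'},\tag{B.6}$$
and the terms outside $\Omega\times\Omega$ have negligible total norm.

The formula for the Gaussian moment generating function holds in any commutative Banach algebra, by expansion in power series. It gives
$$\mathbb E\exp\Big(n\!\int\! h_1\mathsf a+n\!\int\! h_2\mathsf b\Big)=\exp\Big(k\sum_{\Omega}(\mathsf a_\omega^2+\mathsf b_\omega^2)-k\sum_{\Omega\times\Omega}\mathbf M_{\omega\omega'}\mathsf a_\omega\mathsf b_{\omega'}\Big).$$
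The last sum cancels the main part of (B.6) in (B.3). Thus
$$\bar P_T=Q\cdot\exp\Big(k\sum_\Omega(\mathsf a_\omega^2+\mathsf b_\omega^2)\Big)\cdot\exp(E_T),$$
where $\|E_T\|$ is negligible. Only the last factor depends on $T$, so $\|\bar P_T-\bar P_{T'}\|=o(1)\|\bar P_T\|$.

It remains to show that $\mathbb E[\|P_{T,h}\|\mathbf 1_{\mathcal E^c}]=o(1)$. This places $\bar P_T$ within $o(1)$ of the true conditional law and finishes the proof. A Poisson exponential with signed intensity $\lambda$ has norm at most $\exp(2\int\lambda_-)$. Before noise is added, the unshared points of cloud $g$ have intensity at least $n(\tfrac12+h_g)$. Since $(t-\tfrac12)_+\le(t-\tfrac14)_+^2$,
$$\|P_{T,h}\|\le e^{2nZ^2},\qquad\text{where }\ Z^2=\sum_{g=1}^2\int\big(|h_g|-\tfrac14\big)_+^2 .$$
The variable $Z$ is a $(2\sqrt k/n)$-Lipschitz function of a standard Gaussian vector, and it vanishes on $\mathcal E$. Gaussian concentration about the median gives $\mathbb P(Z>t)\le e^{-n^2t^2/(8k)}$. As $k=o(n)$, it follows that $\mathbb Ee^{4nZ^2}\le2$. By the Cauchy–Schwarz inequality, the required expectation is at most $\sqrt{2\mathbb P(\mathcal E^c)}=o(1)$. ∎

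**Lemma 9.** *The prior on $T$ has the following properties.*

*(i) Let $u_1,\dots,u_m$ be points for which all the distances $\rho_i$ are positive. Given $\mathcal G$ and $Tu_1,\dots,Tu_{i-1}$, the point $Tu_i$ has density at most $C\rho_i^{-\beta'd}$.*

*(ii) Let $T,T'$ have the same $\tau$, and suppose that $\mathrm{dist}(Tu_i,T'u_{i+1})\le a$ for all $i\in\mathbb Z/j$. Then $\mathrm{dist}(Tu_i,T'u_i)\le4a$ for some $i$. If $a=0$, all the $u_i$ coincide.*

*Proof.* (i) Choose a level $j$ with $2^{-j}$ comparable to a small constant times $\rho_i$, and take the bump of that level centered nearest to $u_i$. It equals $1$ near $u_i$, and its support avoids the pins and the earlier points. Condition on $\tau$ and all other coefficients. These determine $\mathcal G$ and $Tu_1,\dots,Tu_{i-1}$, and they leave $Tu_i$ uniform on a cube of side $2c_02^{-j\beta'}$.

(ii) Let $\Psi,\Psi'$ be the two potentials. Choose lifts $w_i\in\mathbb R^d$ of $u_{i+1}-u_i$ such that the vectors
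$$\epsilon_i=w_i+\nabla\Psi'(u_{i+1})-\nabla\Psi(u_i)$$
have norm at most $a$. By Taylor's theorem, $\langle\nabla\Psi(u_i),w_i\rangle$ is within $|w_i|^2/4$ of $\Psi(u_{i+1})-\Psi(u_i)$. Likewise, $\langle\nabla\Psi'(u_{i+1}),w_i\rangle$ is within $|w_i|^2/4$ of $\Psi'(u_{i+1})-\Psi'(u_i)$. The potentials are periodic, so these differences sum to zero around the cycle. Therefore
$$a\sum_i|w_i|\ge\sum_i\langle\epsilon_i,w_i\rangle\ge\frac12\sum_i|w_i|^2 .$$
If $a=0$, every $w_i$ vanishes. In general, some $i$ has $|w_i|\le2a$. Since $T'$ is $\tfrac32$-Lipschitz, this $i$ satisfies $\mathrm{dist}(Tu_i,T'u_i)\le a+3a$. ∎
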